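\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.65in,columnsep=0.24in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\spow}[2]{\left\lfloor #1\right\rceil^{#2}}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\dist}{dist}

\title{Profile-Anchored Control beyond Lipschitz Feedback: Global Exact Recovery in Prescribed Time under an Unknown Constant Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A position-dependent velocity profile specifies how a machine should approach its target, and one would like the loaded machine to move exactly as its nominal model does. The PACER controller of S{\ae}tre and Pedersen achieves this after a finite time for scalar second-order systems. Their main theorem is semiglobal, needs an upper bound on the input gain, and requires a locally Lipschitz nominal law. We show that their controller can fail without the last condition, and we give a controller that removes all three restrictions. We assume a constant gain with a known positive lower bound, and a perturbation that is bounded and Lipschitz in time and state on bounded sets of states, with known bounds. For every admissible profile and feedback map, and from every initial state of the plant, the nominal dynamics then hold exactly from a prescribed time on. The input is continuous and all controller states have bounded rates. The key step is a start-up phase in which the gain is identified exactly from the switching term of a super-twisting loop, using a probe of arbitrarily small amplitude but unbounded slope. Afterwards, the profile can be replaced without interrupting the rejection. For locally Lipschitz nominal laws, no probe is needed.
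\end{abstract}

\section{Introduction}

Limits on speed and braking are usually tied to where a machine is. An elevator, for instance, should slow down in the same way before each floor, whether it is empty or full. This asks for more than stability, since the uncertain plant has to reproduce a motion that was designed on a nominal model.

For the double integrator, S{\ae}tre and Pedersen \cite{SP} describe such a motion by a profile $\dot q=f(q)$ and execute it with the nominal law
\begin{equation}
 k(q,\dot q):=F'(q)+v\bigl(q,f(q)-\dot q\bigr),\quad F:=\tfrac12f^2,
 \label{eq:k}
\end{equation}
where the feedback map $v$ corrects deviations from the profile. One merit of this construction is that $k$ only has to be continuous, so that profiles arriving in finite time are included.

Their main result \cite[Thm.~2]{SP} concerns the plant $\ddot q=bu+d$ with an unknown gain $b$ and load $d$. Their controller, PACER, adds a super-twisting loop to \eqref{eq:k} and enforces $\ddot q=k$ after a finite time. We call this \emph{exact recovery}. The theorem assumes that $k$ is locally Lipschitz, that $b$ lies in a known compact interval, and that the loop is tuned to a compact set of initial conditions. Outside the Lipschitz class, \cite[Prop.~3]{SP} treats one power-law family, with exponents $\alpha\ge2/3$ and restricted initial states.

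It is easy to see where the Lipschitz condition comes from. Exact recovery forces $u=(k-d)/b$. If the controller feeds forward $\hat\theta k$, then its integrator must supply
\begin{equation*}
 (1/b-\hat\theta)\,k-d/b,
\end{equation*}
and an integrator of bounded rate produces only Lipschitz signals. For a general $k$, one therefore needs $\hat\theta=1/b$ \emph{exactly}. Yet an unknown load can imitate a small gain error for as long as the acceleration is Lipschitz.

We resolve this by briefly commanding a small zigzag acceleration whose height tends to zero while its slope tends to infinity. The load cannot keep up with this probe, so the gain error becomes visible in the switching term of the rejection loop, and one more integrator removes it. The error decays at least as fast as the slope grows. Thus the loop stays in sliding mode with bounded gains, and the estimate is exact when the probe ends.

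Throughout, $b$ is constant with a known positive lower bound, and $d$ has known local bounds and Lipschitz constants (Assumption~\ref{ass:d}). Section by section, we obtain the following:
\begin{enumerate}[leftmargin=*]
 \item[\ref{sec:static}:] Under a gain mismatch, no tuning makes PACER exact for all admissible laws, and it cannot stay exact up to the arrival for power laws with $\alpha<2/3$ (Prop.~\ref{prop:obstruction}).
 \item[\ref{sec:fo}:] A super-twisting loop converges in a prescribed time under pointwise inequalities on its variable gains, with no upper bound on $b$ (Prop.~\ref{prop:fo}).
 \item[\ref{sec:so}:] For locally Lipschitz $k$, a time-invariant controller gives global exact recovery in a prescribed time (Prop.~\ref{prop:fixed}). With the start-up probe, the same holds for \emph{every} admissible pair $(f,v)$, which is our main result (Thm.~\ref{thm:main}).
 \item[\ref{sec:replan}:] After the start-up, exact recovery survives a switch to any admissible pair and target, with no matching conditions (Prop.~\ref{prop:replan}).
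\end{enumerate}
Section~\ref{sec:example} works out a design for an elevator. Earlier work and the remaining limitations are discussed in Section~\ref{sec:discussion}.

\section{Static feedback and the Lipschitz obstruction}\label{sec:static}
The plant is
\begin{equation}
 \ddot q=bu+d(t,x),\qquad x:=(q,\dot q)\in\R^2,
 \label{eq:plant}
\end{equation}
where $x$ is measured and $b$ is an unknown constant with a known positive lower bound. After scaling the input by this bound, we have $b\ge1$. We write
\begin{equation*}
 \theta:=1/b\in(0,1],\qquad \delta:=d/b,
\end{equation*}
so that \eqref{eq:plant} reads $\theta\ddot q=u+\delta$. Vectors are measured in the $1$-norm, and $\spow{y}{a}:=|y|^a\sgn(y)$.

\begin{assumption}\label{ass:d}
A continuous nondecreasing function $\ell:[0,\infty)\to[1,\infty)$ is known such that
\begin{align*}
 |\delta(t,x)|&\le\ell(R),\\
 |\delta(t,x)-\delta(t',x')|&\le\ell(R)\bigl(|t-t'|+|x-x'|\bigr)
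\end{align*}
for all $t,t'\ge0$ and $|x|,|x'|\le R$.
\end{assumption}
The growth of $\ell$ is unrestricted. Every perturbation allowed in \cite[Thm.~2]{SP} admits such a function, independent of $b\ge1$. A semiglobal design uses these bounds on one compact set, while our global design uses them for all $R$.

The nominal laws are those of \cite[Defs.~1--2]{SP}:
\begin{definition}\label{def:pair}
A pair of continuous functions $f:\R\to\R$ and $v:\R^2\to\R$ is admissible if:
\begin{enumerate}[label=\roman*.,leftmargin=*]
 \item $qf(q)<0$ for $q\ne0$, and $F=\frac12f^2$ is $\mathcal C^1$;
 \item $v(q,0)=0$, and $(s-f(q))[v(q,s)-v(q,f(q))]>0$ for $s\ne f(q)$;
 \item $U(q):=-F(q)-\int_0^qv(s,f(s))\,ds$ is radially unbounded, with $qU'(q)>0$ for $q\ne0$.
\end{enumerate}
It is locally homogeneous if, for some $\alpha\in(\frac12,1)$, one has $f(\epsilon q)=\epsilon^\alpha f(q)$ and $v(\epsilon q,\epsilon^\alpha s)=\epsilon^{2\alpha-1}v(q,s)$ whenever $\epsilon>0$ and both $(q,s)$ and $(\epsilon q,\epsilon^\alpha s)$ lie in a fixed neighborhood of the origin.
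\end{definition}

For an admissible pair, $k(q,0)=-U'(q)$ and
\begin{equation}
 \dot q\,\bigl(k(x)+U'(q)\bigr)\le0.
 \label{eq:diss}
\end{equation}
The energy $E:=\frac12\dot q^2+U(q)$ is positive definite and radially unbounded. By \eqref{eq:diss}, $\dot E\le\sqrt{2E}\,|\ddot q-k|$ along any motion, and hence
\begin{equation}
 \sqrt{2E(t)}\le\sqrt{2E(t_0)}+\int_{t_0}^t|\ddot q-k|\,ds.
 \label{eq:energy}
\end{equation}
The only result of \cite{SP} that our proofs use is its Theorem~1 with $b=1$ and $d=0$: \emph{for an admissible pair, the origin of $\ddot q=k(x)$ is uniformly globally asymptotically stable (UGAS), and it is globally finite-time stable if the pair is locally homogeneous.}

Two admissible pairs will serve as test cases. The first is the power law
\begin{equation}
 f(q)=-\kappa\spow{q}{\alpha},\qquad v(q,s)=\beta\spow{s}{\frac{2\alpha-1}{\alpha}},
 \label{eq:power}
\end{equation}
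with $\alpha\in(\frac12,1)$, $\kappa>0$ and $\beta>\alpha\kappa^{1/\alpha}$. For the second, take a continuous, nowhere differentiable $\mathcal W:\R\to[-1,1]$ and set
\begin{equation}
 F'(q)=q\bigl(1+\tfrac12\mathcal W(q)\bigr),\qquad v(q,s)=3s,
 \label{eq:rough}
\end{equation}
with $F(0)=0$ and $f=-\sgn(q)\sqrt{2F}$. Here $|f|\ge|q|/\sqrt2$, so $qU'\ge(3/\sqrt2-3/2)q^2$ and the pair is admissible.

With $y:=\dot q-\eta$, PACER has the form
\begin{equation}
\begin{aligned}
 u&=k-\sqrt L\,\omega(q)\nu(y)+\zeta,\\
 \dot\eta&=k,\qquad \dot\zeta=L\,\omega(q)^2G(y),
\end{aligned}
 \label{eq:pacer}
\end{equation}
where $L>0$, $\omega$ is locally Lipschitz, $\nu$ is continuous and $G$ is locally bounded. The next result shows that its Lipschitz hypothesis cannot be removed by a sharper analysis:

\begin{proposition}\label{prop:obstruction}
Let Assumption~\ref{ass:d} hold, and let a solution of \eqref{eq:plant} satisfy $\ddot q=k(x)$ on $I=[t_1,t_2]$, with $t_1<t_2$.
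\begin{enumerate}[label=\roman*),leftmargin=*]
 \item If $u=\hat\theta(t)k+u_0(t)$ with $\hat\theta$ and $u_0$ Lipschitz on $I$, then $k(x(\cdot))$ is Lipschitz in $I$ near every time at which $\hat\theta\ne\theta$.
\end{enumerate}
If $b\ne1$ and $u$ is given by \eqref{eq:pacer}, with any tuning, then:
\begin{enumerate}[label=\roman*),leftmargin=*,start=2]
 \item for the pair \eqref{eq:rough}, $x\equiv0$ on $I$;
 \item for the pair \eqref{eq:power} with $\alpha<2/3$, $x(t_2)=0$ implies $x\equiv0$ on $I$.
\end{enumerate}
\end{proposition}
\begin{proof}
i) On $I$, we have $(\theta-\hat\theta)k=u_0+\delta$. The right-hand side is Lipschitz in time because $x$ is $\mathcal C^1$, and the claim follows by division.

Under \eqref{eq:pacer}, $\dot y=\ddot q-k=0$ on $I$, so $u-k$ is Lipschitz. By i) with $\hat\theta=1$, $k(x(\cdot))$ is then Lipschitz on $I$.

ii) If $\dot q\not\equiv0$, there is a compact subinterval on which $q\dot q\ne0$. There $t\mapsto q(t)$ has a Lipschitz inverse, and $f(q)-\dot q$ is Lipschitz in time. Hence $F'=k-3(f-\dot q)$ is Lipschitz on an interval of nonzero positions. So is $\mathcal W$, which is impossible. Thus $\dot q\equiv0$, and $k(q,0)=0$ gives $q=0$.

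iii) Let $N(x):=|q|^{1-\alpha}+|\dot q|^{(1-\alpha)/\alpha}$. The map $q(t)\mapsto\epsilon^{1/(1-\alpha)}q(t/\epsilon)$ preserves nominal solutions and multiplies $N$ by $\epsilon$. By UGAS, all nominal solutions pass from $N\le1$ to $N\le\frac12$ within some time $T_1$. Scaling and summing, each reaches the origin within the time $2T_1N(x)$ (cf.\ \cite{BB}).

Suppose $x\not\equiv0$. As the origin is invariant, we may take $t_2$ to be the first time with $x=0$. Put $s:=t_2-t$. The Lipschitz property gives $\ddot q=O(s)$, so $\dot q=O(s^2)$ and $q=O(s^3)$. Therefore
\begin{equation*}
 s\le2T_1N(x(t))=O\bigl(s^{3(1-\alpha)}+s^{2(1-\alpha)/\alpha}\bigr).
\end{equation*}
Both exponents exceed one for $\alpha<2/3$, which gives a contradiction as $s\to0$.
\end{proof}

We therefore need a different controller. Its first component is a rejection loop whose gains may vary freely with the state.

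\section{Variable-gain feedback for first-order systems}\label{sec:fo}
Let $\Sgn(y):=\{\sgn y\}$ for $y\ne0$ and $\Sgn(0):=[-1,1]$. Consider the perturbed super-twisting loop \cite{Levant}
\begin{subequations}\label{eq:fo}
\begin{align}
 \dot y&=b\,(z+\varepsilon-a\,r),& r&:=\spow{y}{1/2},\\
 \dot z&=-B\varsigma+w,& \varsigma&\in\Sgn(y).
\end{align}
\end{subequations}
Here $\varepsilon$ is a continuous function of time, and $a$, $B$ and $w$ are measurable and locally bounded. We use the Lyapunov function
\begin{equation}
 V:=\max\{|z|,\,|r|,\,|z-r|\},
 \label{eq:V}
\end{equation}
whose level sets are hexagons in the $(r,z)$-plane. Since $V$ contains neither $b$ nor the gains, no derivative of a gain appears in the analysis:

\begin{proposition}\label{prop:fo}
Let $b\ge1$, and let $(y,z)$ be a locally absolutely continuous solution of \eqref{eq:fo} on an interval with first point $t_0$. Suppose that, almost everywhere,
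\begin{equation}
 a\ge4B+2,\qquad B\ge|w|+m
 \label{eq:cond}
\end{equation}
for some measurable $m\ge0$. Then, on this interval:
\begin{enumerate}[label=\roman*),leftmargin=*]
 \item $V(t)\le\max\{V(t_0),\max_{[t_0,t]}|\varepsilon|\}$;
 \item if $\varepsilon\equiv0$ and $m\ge(1+V)^3/(2\tau)$ for some $\tau>0$, then $V(t)=0$ for $t\ge t_0+\tau$, and, for all $t$,
 \begin{equation}
  \int_{t_0}^t|\dot y|\,ds\le|y(t_0)|+2b\tau\min\{1,V(t_0)^2\}.
  \label{eq:TV}
 \end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
We 1) show that $\dot V\le-m$ on the relatively open set of times $\mathcal O:=\{V>|\varepsilon|\}$, and 2) integrate this inequality.

1) Away from the zeros of $y$, $V$ is a maximum of finitely many locally absolutely continuous functions. Almost everywhere, its derivative equals that of each function attaining the maximum. By symmetry, take $y>0$, so that $\varsigma=1$.

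If $z\ge r$, then $V=z$ and $\dot V=-B+w\le-m$.

If $z\le r$, then $V=\max\{r,r-z\}$. On $\mathcal O$, this gives $z+\varepsilon\le z+V\le2r$, and so
\begin{equation*}
 \dot r=\frac{b}{2r}(z+\varepsilon-ar)\le\frac b2(2-a)\le-2B.
\end{equation*}
Thus $\dot V\le-2B\le-m$ when $V=r$, while $\dot V\le-2B+B+|w|\le-m$ when $V=r-z$.

At a zero of $y$ in $\mathcal O$, we have $|z|=V>|\varepsilon|$. Since $a$ is locally bounded, $\dot y$ has one strict sign almost everywhere nearby, and the zero is isolated. Being continuous, $V$ is therefore nonincreasing and locally absolutely continuous on each component of $\mathcal O$, with $\dot V\le-m$ almost everywhere.

2) Suppose the bound in i) fails at a time $t$, and let $M$ be its right-hand side. Then $V$ is nonincreasing from the last time before $t$ at which $V\le M$, which is a contradiction.

Under the hypotheses of ii), and while $V>0$,
\begin{equation*}
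 \frac{d}{dt}\frac1{(1+V)^2}\ge\frac1\tau,\qquad
 \frac{d}{dt}\frac{V^2}{(1+V)^2}\le-\frac V\tau.
\end{equation*}
By the first inequality, $V$ reaches zero within the time $\tau$, and by i) it stays there. By the second, $\int V\,ds\le\tau\min\{1,V(t_0)^2\}$. Finally, $\frac{d}{dt}|y|\le b|z|\le bV$, so that
\begin{equation*}
 |\dot y|=\bigl|\tfrac{d}{dt}|y|\bigr|\le2bV-\tfrac{d}{dt}|y|
\end{equation*}
almost everywhere. Integration gives \eqref{eq:TV}.
\end{proof}

\section{Dynamic feedback for second-order systems}\label{sec:so}
We now close the loop around \eqref{eq:plant}. The commanded acceleration is
\begin{equation*}
 c:=\lambda(t)k(x)+p(t),
\end{equation*}
where $\lambda$ switches the nominal law on and $p$ is the probe. With $y:=\dot q-\eta$ and $\varsigma\in\Sgn(y)$, the controller is
\begin{subequations}\label{eq:ctrl}
\begin{align}
 u&=\hat\theta c+\zeta-A\spow{y}{1/2},\\
 \dot\eta&=c,\\
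 \dot{\hat\theta}&=-\gamma(t)B\varsigma,\label{eq:adapt}\\
 \dot\zeta&=-B\varsigma-p\,\dot{\hat\theta}.
\end{align}
\end{subequations}
The signals $\lambda$, $p$ and $\gamma$ are specified below. All three are bounded, the first two are continuous, and $\gamma$ is measurable. For a chosen time $\tau\in(0,1]$, the gains are
\begin{subequations}\label{eq:gains}
\begin{align}
 \Lambda&:=\ell\bigl(|q|+|\dot q|+|\eta|+2\bigr),\\
 \rho&:=\Lambda\,\bigl(3+|\dot q|+|c|\bigr),\\
 m&:=\bigl(1+|\zeta|+\Lambda+|y|^{1/2}\bigr)^3/(2\tau),\\
 B&:=4\rho+m,\qquad A:=4B+2+\Lambda|y|^{1/2}.
\end{align}
\end{subequations}
Thus $u$ is a continuous function of time and of the states.

The closed loop is a differential inclusion with compact convex values, measurable in time, upper semicontinuous in the state and bounded on bounded sets of states. Solutions therefore exist, and they can be continued for as long as they stay bounded \cite[\S7]{Filippov}. They need not be unique, and our statements apply to all maximal solutions.

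To obtain the error dynamics, we evaluate the load at the velocity $\eta$, whose rate is known (a splitting familiar from \cite{GMF,CFM}). Set
\begin{gather*}
 \tilde\theta:=\hat\theta-\theta,\qquad \delta_\eta(t):=\delta(t,q(t),\eta(t)),\\
 z:=\zeta+\delta_\eta+\tilde\theta p.
\end{gather*}
Then $\dot y=b(\tilde\theta c+\zeta+\delta-Ar)$. On every interval where $p$ is locally Lipschitz, $(y,z)$ therefore solves \eqref{eq:fo} with
\begin{equation}
 \varepsilon=\tilde\theta\lambda k,\quad
 w=\dot\delta_\eta+\tilde\theta\dot p,\quad
 a=A-\frac{\delta-\delta_\eta}{r},
 \label{eq:err}
\end{equation}
where $a:=A$ if $r=0$. Assumption~\ref{ass:d} gives $|\delta-\delta_\eta|\le\Lambda r^2$ and $|\dot\delta_\eta|\le\Lambda(1+|\dot q|+|c|)\le\rho$. Hence $a$ is locally bounded, $a\ge4B+2$, and
\begin{equation}
 \text{\eqref{eq:cond} holds whenever }|\tilde\theta\dot p|\le3\rho.
 \label{eq:margin}
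\end{equation}
Moreover, $V\le|z|+|r|$ and $|\delta_\eta|\le\Lambda$, so that
\begin{equation}
 m\ge(1+V)^3/(2\tau)\quad\text{whenever }p=0.
 \label{eq:rate}
\end{equation}

\subsection{Fixed gain estimate}
For $\lambda\equiv1$ and $p\equiv\gamma\equiv0$, the estimate $\hat\theta$ is constant and the controller is time-invariant. Treating the mismatch as part of the load gives the following:

\begin{proposition}\label{prop:fixed}
Consider \eqref{eq:plant} with $b\ge1$ under \eqref{eq:ctrl}--\eqref{eq:gains}, with an admissible pair, $\lambda\equiv1$ and $p\equiv\gamma\equiv0$. Suppose that $\delta^*:=\delta+\tilde\theta k$ satisfies the bounds of Assumption~\ref{ass:d}. Then every solution, from any $t_0\ge0$ and any $(q,\dot q,\eta,\zeta)(t_0)$, is bounded and satisfies $\ddot q=k(x)$ for all $t\ge t_0+\tau$. Moreover, the origin of $e^*:=(q,\dot q,y,\zeta+\delta^*)$ is UGAS.
\end{proposition}
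\begin{proof}
Here $\dot y=b(\zeta+\delta^*-Ar)$, so \eqref{eq:err}--\eqref{eq:rate} hold with $(\delta,\tilde\theta)$ replaced by $(\delta^*,0)$. By Proposition~\ref{prop:fo}, $|y|\le V(t_0)^2$ and $|z|\le V(t_0)$. Since $\ddot q-k=\dot y$, \eqref{eq:energy} and \eqref{eq:TV} give
\begin{equation*}
 \sqrt{2E(t)}\le\sqrt{2E(t_0)}+|y(t_0)|+2b\tau V(t_0)^2.
\end{equation*}
Thus $x$ is bounded, and with it $\eta$ and $\zeta$. The solution exists for all $t\ge t_0$, and $y=z=0$ from $t_0+\tau$ on.

As $|z-(\zeta+\delta^*)|\le\Lambda|y|$, these estimates also bound $|e^*(t)|$ by a class-$\mathcal K$ function of $|e^*(t_0)|$, independent of $t_0$. For $t\ge t_0+\tau$, we have $e^*=(x,0,0)$ with $x$ a nominal solution. UGAS thus follows from that of the nominal loop.
\end{proof}

The hypothesis on $\delta^*$ can be met in two ways. If $k$ is locally Lipschitz, take $\hat\theta=1$ and add to $\ell(R)$ a continuous nondecreasing bound for $|k|$ and its Lipschitz constant on $|x|\le R$. This suffices because $|\tilde\theta|<1$. The error $e^*$ is then that of \cite[Thm.~2]{SP}, and the conclusions of that theorem hold globally, in a prescribed time and for all $b\ge1$. If instead $\hat\theta=\theta$, then $\delta^*=\delta$ and $k$ may be any admissible law. It remains to reach this second case without knowing $b$.

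\subsection{Exact recovery for every admissible pair}
The start-up consists of three phases of length $\tau$. The first brings the loop into sliding mode, the second identifies the gain, and the third ramps up the nominal law. Accordingly, let
\begin{equation}
 \lambda(t):=\min\bigl\{1,\max\{0,t/\tau-2\}\bigr\}.
 \label{eq:ramp}
\end{equation}
Choose an amplitude $\mu\in(0,1]$ and put $\mathcal Z:=\{2\mu\sqrt n:n=0,1,\dots\}$. For $t\in[\tau,2\tau)$, define
\begin{subequations}\label{eq:probe}
\begin{align}
 S(t)&:=\tau^2/(2\tau-t)^2,\\
 p(t)&:=\dist\Bigl(\int_\tau^tS\,ds,\ \mathcal Z\Bigr),\\
 \gamma(t)&:=4\tau^{-2}(2\tau-t)\,\sgn\dot p(t),
\end{align}
\end{subequations}
and let $p=\gamma=0$ at all other times.

The probe is a zigzag with $0\le p\le\mu$, whose corners accumulate only at $2\tau$. It is continuous there too, because $\int S$ diverges and the gaps of $\mathcal Z$ tend to zero. Between the corners,
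\begin{equation}
 |\dot p|=S,\qquad \gamma\dot p=2\dot S/S,\qquad S^2|\gamma|=2\dot S.
 \label{eq:identities}
\end{equation}
Our main result is the following:

\begin{theorem}[Global exact recovery]\label{thm:main}
Consider \eqref{eq:plant} with any constant $b\ge1$ and with $d$ satisfying Assumption~\ref{ass:d}. Let $(f,v)$ be any admissible pair, let $\tau,\mu\in(0,1]$, and apply \eqref{eq:ctrl}--\eqref{eq:gains} with the schedule \eqref{eq:ramp}--\eqref{eq:probe}. Then every solution with $(q,\dot q,\eta,\zeta)(0)\in\R^4$ and $\hat\theta(0)\in[0,1]$ exists for all $t\ge0$. Its states and their rates are bounded, its input is continuous and bounded, and:
\begin{enumerate}[label=\roman*),leftmargin=*]
 \item $\hat\theta=1/b$, $\zeta=-d/b$ and $y=0$ for all $t\ge2\tau$;
 \item $\ddot q=k(q,\dot q)$ for all $t\ge3\tau$;
 \item the error $e:=(q,\dot q,y,\zeta+d/b)$ satisfies
 \begin{equation*}
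  |e(t)|\le\Xi\bigl(|e(0)|+\mu,\,t\bigr),\qquad t\ge0,
 \end{equation*}
 for a class-$\mathcal{KL}$ function $\Xi$ depending only on $\ell$, $f$ and $v$;
 \item from $t=3\tau$ on, the controller is time-invariant and renders $e=0$ UGAS;
 \item if the pair is locally homogeneous, then $e$ vanishes after a finite time.
\end{enumerate}
\end{theorem}
\begin{proof}
The difficulty lies in the second phase. There the loop slides only if $|\tilde\theta|S$ stays below its gain, while our estimate of $\tilde\theta$ is valid only in sliding mode. We 1) reach the sliding mode, 2) bound $|\tilde\theta|S$ while it lasts, 3) deduce that it lasts, 4) bound the motion during the ramp, and 5) collect the estimates.

1) Before $t=\tau$, we have $\lambda=p=\gamma=0$. Thus $\eta$ and $\hat\theta$ are constant, and $\varepsilon=0$. By \eqref{eq:margin} and \eqref{eq:rate}, both parts of Proposition~\ref{prop:fo} apply. In particular,
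\begin{equation}
 |y|\le V(0)^2,\quad |z|\le V(0),\quad |\dot q|\le|\eta(0)|+V(0)^2.
 \label{eq:phase1}
\end{equation}
This bounds $q$ and $\zeta$ as well. The solution therefore reaches $t=\tau$, where $V(\tau)=0$ and $|\tilde\theta(\tau)|\le1$.

2) Suppose that $V=0$ on $[\tau,t]$ for some $t\in[\tau,2\tau)$. We claim that
\begin{equation}
 S(t)\,|\tilde\theta(t)|\le2\rho(t).
 \label{eq:key}
\end{equation}
On $[\tau,t]$, we have $\dot q=\eta$ and $\ddot q=p\in[0,1]$. As $\tau\le1$, every $s\in[\tau,t]$ satisfies
\begin{equation*}
 |\dot q(s)|\le|\dot q(t)|+1,\qquad |q(s)|\le|q(t)|+|\dot q(t)|+1.
\end{equation*}
Hence $|x(s)|\le|q(t)|+|\dot q(t)|+|\eta(t)|+2$, which is the argument of $\ell$ in $\Lambda(t)$. For almost all $s\in[\tau,t]$, it follows that
\begin{equation*}
 |\dot\delta_\eta(s)|\le\Lambda(t)\bigl(1+|\dot q(s)|+p(s)\bigr)\le\rho(t).
\end{equation*}
Next, $z\equiv0$ determines the switching term almost everywhere:
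\begin{equation*}
 B\varsigma=\dot\delta_\eta+\tilde\theta\dot p.
\end{equation*}
Inserting this into \eqref{eq:adapt} and using \eqref{eq:identities}, we obtain $\dot{\tilde\theta}=-2(\dot S/S)\tilde\theta-\gamma\dot\delta_\eta$, and thus
\begin{equation*}
 \Bigl|\frac{d}{ds}\bigl(S^2\tilde\theta\bigr)\Bigr|
 =S^2|\gamma|\,|\dot\delta_\eta|\le2\dot S(s)\,\rho(t).
\end{equation*}
Since $S(\tau)=1$, $|\tilde\theta(\tau)|\le1$ and $\rho\ge3$, integration gives
\begin{equation*}
 S(t)^2|\tilde\theta(t)|\le1+2\rho(t)\bigl(S(t)-1\bigr)\le2\rho(t)S(t),
\end{equation*}
which is \eqref{eq:key}.

3) Let $t^*$ be the supremum of the times $t\in[\tau,2\tau)$ such that the solution exists and has $V=0$ on $[\tau,t]$. For such $t$, the bound $|\ddot q|\le\mu$ bounds $x$, $\eta$ and $\rho$ uniformly. Then \eqref{eq:key} and $S\ge1$ bound $\tilde\theta$, and $z=0$ gives
\begin{equation}
 |\zeta+\delta|=|\tilde\theta|\,p\le2\rho\mu.
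 \label{eq:phase2}
\end{equation}
All states are thus bounded, so the solution extends beyond $t^*$, with $V(t^*)=0$.

Suppose that $t^*<2\tau$. Then \eqref{eq:key} holds at $t^*$. By continuity, $S|\tilde\theta|\le3\rho$ on an interval to the right of $t^*$. On that interval, \eqref{eq:cond} holds by \eqref{eq:margin}, and $\varepsilon=0$ because $\lambda=0$. Proposition~\ref{prop:fo}~i) gives $V=0$ there, contrary to the definition of $t^*$.

Hence $t^*=2\tau$. As $t\to2\tau$, $\rho$ stays bounded and $S\to\infty$, so \eqref{eq:key} yields $\tilde\theta(2\tau)=0$.

4) For $t\ge2\tau$, we have $p=\gamma=0$, so that $\tilde\theta\equiv0$ and $\varepsilon\equiv0$. By \eqref{eq:margin} and Proposition~\ref{prop:fo}~i), $V\equiv0$ for as long as the solution exists. Therefore
\begin{equation*}
 y=0,\qquad\zeta=-\delta,\qquad\ddot q=\lambda k(x).
\end{equation*}
Take any $R>0$ with $R\ge|x(2\tau)|$, and set
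\begin{equation*}
 M:=\max_{|x|\le2R}|k(x)|,\qquad h:=\min\Bigl\{\tau,\frac{R}{2R+M}\Bigr\}.
\end{equation*}
Since $|\dot x|\le2R+M$ while $|x|\le2R$, the state stays in this ball on $[2\tau,2\tau+h]$. For $t>2\tau$, the function $H:=\dot q^2/(2\lambda)+U(q)$ satisfies $H\ge E$ and, by \eqref{eq:diss},
\begin{equation*}
 \dot H=\dot q\,(k+U')-\frac{\dot\lambda\,\dot q^2}{2\lambda^2}\le0.
\end{equation*}
Moreover, $\lambda(2\tau+h)=h/\tau\ge R/(2R+M)$. Evaluating $H$ at $2\tau+h$, we conclude that
\begin{equation}
 E(t)\le2R(2R+M)+\max_{|q|\le2R}U(q)
 \label{eq:phase3}
\end{equation}
for $t\ge2\tau+h$. On $[2\tau,2\tau+h]$, the same bound follows from $|x|\le2R$.

The solution is therefore bounded and exists for all time, which proves i) and ii). The input and the rates are bounded because the states, $\lambda$, $p$ and $\gamma$ are.

5) In the first phase, $|z-(\zeta+\delta)|\le\Lambda|y|$. Thus \eqref{eq:phase1} bounds $|e|$ on $[0,\tau]$ by a class-$\mathcal K$ function of $|e(0)|$. On $[\tau,2\tau]$, we have $y=0$, $|\ddot q|\le\mu$ and \eqref{eq:phase2}. After that, $e=(x,0,0)$, and the right-hand side of \eqref{eq:phase3} tends to zero with $R$. None of these bounds involves $b$, and they use $\tau$ only through $\tau\le1$. Hence $|e(t)|\le\xi(|e(0)|+\mu)$ for all $t$, with a class-$\mathcal K$ function $\xi$ determined by $\ell$, $f$ and $v$.

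Let $\Xi_0$ be a $\mathcal{KL}$ bound for the nominal loop. By ii) and $3\tau\le3$, claim iii) holds with $\Xi(s,t):=\Xi_0(\xi(s),\max\{0,t-3\})$. Claim iv) is Proposition~\ref{prop:fixed} with $\hat\theta=\theta$. Claim v) follows from i), ii) and the finite-time stability of the nominal loop.
\end{proof}

\begin{remark}
The amplitude $\mu$ appears in iii) because the probe moves a plant that is already at the target. It can be eliminated, since $\mu$ is not used before $t=\tau$. If $x(\tau)\ne0$, choose $\mu:=\min\{1,|x(\tau)|\}$. By step 1), iii) then becomes a $\mathcal{KL}$ bound in $|e(0)|$ alone. If $x(\tau)=0$, keep $\lambda=p=\gamma=0$. Then $e\equiv0$ and $\ddot q=0=k$ from $t=\tau$ on, although $b$ is not identified.
\end{remark}

The nominal law is not fully active during the start-up, so the velocity may briefly exceed the profile. The argument of \cite[Cor.~4]{SP} bounds this excess, now without a Lipschitz condition:

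\begin{corollary}\label{cor:envelope}
In Theorem~\ref{thm:main}, let $sv(q,s)\ge0$ for all $(q,s)$, $b\le\bar b$, $\eta(0)=\dot q(0)$ and $\zeta(0)=0$. For every compact set of initial states with $|\dot q(0)|\le|f(q(0))|$, there is a $C$, independent of $\tau$, $\mu$ and $b$, such that
\begin{equation*}
 |\dot q(t)|\le|f(q(t))|+C\sqrt\tau\qquad\text{for all }t\ge0.
\end{equation*}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}~iii), $x$ stays in a compact set $\Omega$ independent of $\tau$, $\mu$ and $b$. We have $\ddot q-k=\dot y+p-(1-\lambda)k$, with $y=0$ for $t\ge\tau$. Hence \eqref{eq:TV} gives
\begin{equation*}
 J:=\int_0^\infty|\ddot q-k|\,dt\le\bigl(2\bar b+1+3\max\nolimits_\Omega|k|\bigr)\tau.
\end{equation*}
Put $\sigma:=f(q)-\dot q$ and $W:=\frac12\dot q^2-F(q)$, so that
\begin{equation}
 \dot W=\dot q\,v(q,\sigma)+\dot q\,(\ddot q-k).
 \label{eq:W}
\end{equation}
If $W>0$, then $\sigma\dot q<0$ and the first term is nonpositive. As $W(0)\le0$, we get $W\le J\max_\Omega|\dot q|$, which proves the claim.
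\end{proof}

Note that exact identification is impossible with a probe of bounded slope. Indeed, take a motion on $[0,t_1]$ with $d=0$ whose acceleration has magnitude and Lipschitz constant at most $\bar S$. For any $\theta'\in(0,1]$ with $|\theta'-\theta|\le1/\bar S$, the load
\begin{equation*}
 \delta'(t):=(\theta'-\theta)\,\ddot q(\min\{t,t_1\})
\end{equation*}
satisfies Assumption~\ref{ass:d}, and $\theta'\ddot q=u+\delta'$ on $[0,t_1]$. The two plants thus share the same input and motion. No estimator can distinguish them, so the order $1/S$ in \eqref{eq:key} is the best possible.

An implementation will nevertheless stop the probe at some finite slope. The remaining velocity error is then of second order in $1/S$:

\begin{corollary}\label{cor:finite}
In Theorem~\ref{thm:main}, set $p=\gamma=0$ from a zero $t_{\rm s}\in(\tau,2\tau)$ of $p$ onwards. Then, for $t\ge t_{\rm s}$ and as long as the solution exists,
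\begin{equation*}
 |\tilde\theta|\le\frac{2\rho(t_{\rm s})}{S(t_{\rm s})},\qquad
 |y(t)|\le\tilde\theta^2\max_{s\in[t_{\rm s},t]}k(x(s))^2.
\end{equation*}
\end{corollary}
\begin{proof}
The estimate is frozen at $t_{\rm s}$, so the first bound is \eqref{eq:key}. For the second, apply Proposition~\ref{prop:fo}~i) with $V(t_{\rm s})=0$ and $\varepsilon=\tilde\theta\lambda k$, and use $|y|\le V^2$.
\end{proof}

\section{Profile replanning}\label{sec:replan}
Under PACER, a jump $\Delta k$ in the nominal law reaches the rejection loop as a load step $(b-1)\Delta k$. For this reason, the transient-free switch in \cite[Prop.~4]{SP} matches the velocity and the acceleration. Once $\hat\theta=\theta$, the command no longer perturbs the loop, and these conditions are not needed for exact recovery:

\begin{proposition}\label{prop:replan}
In Theorem~\ref{thm:main}, replace the command at any time $t_{\rm s}\ge3\tau$ by $c=k_2(q-q_2,\dot q)$, where $q_2\in\R$ and $k_2$ is the law \eqref{eq:k} of any admissible pair $(f_2,v_2)$. Keep the controller states and the formulas \eqref{eq:gains}. Then:
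\begin{enumerate}[label=\roman*),leftmargin=*]
 \item $\ddot q=k_2(q-q_2,\dot q)$ for all $t>t_{\rm s}$;
 \item $u$ is continuous at $t_{\rm s}$ if and only if $c$ is;
 \item if $sv_2(q,s)\ge0$ for all $(q,s)$, and $\dot q=f_2(q-q_2)$ at $t_{\rm s}$, then $\dot q=f_2(q-q_2)$ for all $t\ge t_{\rm s}$.
\end{enumerate}
\end{proposition}
\begin{proof}
With $\tilde\theta=0$, \eqref{eq:fo} and \eqref{eq:cond} hold with $\varepsilon=0$ for any locally bounded command. As $V(t_{\rm s})=0$, Proposition~\ref{prop:fo}~i) gives $V\equiv0$. Thus $\ddot q=c$ and $u=\theta c-\delta$. The solution is bounded by \eqref{eq:energy} for the new pair, which proves i) and ii).

For iii), measure $q$ from $q_2$, and define $\sigma$ and $W$ as above for the new pair. Then $W=-\frac12\sigma(f_2+\dot q)$. While $\dot qf_2>0$, \eqref{eq:W} gives
\begin{equation*}
 W\dot W=-\tfrac12(f_2+\dot q)\,\dot q\,\sigma v_2(q,\sigma)\le0,
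\end{equation*}
so $W$ and $\sigma$ remain zero. If $\dot qf_2$ ever vanishes, then at the first such time $\dot q=f_2(q)=0$. The plant is then at the target, where it stays by \eqref{eq:energy}.
\end{proof}

In particular, the convex planner of \cite{SP} can be used unchanged. Its bound on $F''$ then serves comfort alone and has no bearing on the rejection gains.

\section{Example: Elevator with a terminal profile}\label{sec:example}
Consider the rigid elevator model of \cite[Sec.~6]{SP}, without the unmodelled effects added in the simulations there. The input is normalized by the inertia of the full car, $602$ in SI units, so that $b\ge1$. The data of that paper give
\begin{equation*}
 \delta=\bigl(0.16F_{\rm ext}(t)-0.4\tau_{\rm L}-16\dot q\bigr)/602,
\end{equation*}
with a constant load torque $|\tau_{\rm L}|\le1962$. In its first scenario, $|F_{\rm ext}|\le2500$ and $|\dot F_{\rm ext}|\le2250\pi$. Assumption~\ref{ass:d} therefore holds with $\ell(R)=2+0.03R$.

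For the profile, let $g:[0,\infty)\to[0,1]$ be continuous and nonincreasing, equal to one near zero and equal to zero beyond the braking distance. Take
\begin{equation*}
 F'(q)=\tfrac35\,g(|q|)\spow{q}{1/5},\qquad v(q,s)=\spow{s}{1/3},
\end{equation*}
with $F(0)=0$ and $f=-\sgn(q)\sqrt{2F}$. The speed on this profile is constant beyond the braking distance. Since $2F\ge g|q|^{6/5}$, we have $|F'|\le\frac35|f|^{1/3}$, and so $\sgn(q)U'\ge\frac25|f|^{1/3}$. The pair is thus admissible, and it is locally homogeneous with $\alpha=3/5$.

Shortly before the arrival time $t_{\rm a}$, the motion along the profile has
\begin{equation*}
 |\ddot q|=\tfrac35\sqrt{\tfrac25(t_{\rm a}-t)}.
\end{equation*}
This is not Lipschitz, so by Proposition~\ref{prop:obstruction}~i), PACER cannot reproduce it unless $b=1$. By Theorem~\ref{thm:main}, the controller \eqref{eq:ctrl} realizes the nominal dynamics from $t=3\tau$ on, for every admissible passenger mass, and the car stops at the floor in finite time. When the passengers change, the schedule is restarted. The old estimate lies in $(0,1]$, so the theorem applies again.

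\section{Discussion and related work}\label{sec:discussion}
The nominal law and the architecture around it are due to S{\ae}tre and Pedersen \cite{SP}, and $y$ is an integral sliding variable in the sense of \cite{US}. High-gain disturbance observers recover a nominal loop approximately \cite{FK,BS}. Classical integral sliding modes recover it exactly, but with a discontinuous input. A continuous version with a non-Lipschitz nominal law is given in \cite{CKB} for a known gain, where the obstruction of Proposition~\ref{prop:obstruction} does not arise. Higher-order super-twisting controllers \cite{LHC} allow some gain uncertainty, but their aim is finite-time stabilization and not the recovery of a given law. To our knowledge, exact recovery of every admissible continuous law under an unknown gain and a time-varying load, with a continuous input, has not been shown before.

Variable super-twisting gains were studied in \cite{GMF} for a known input gain. Global results for uncertain gains and state-dependent perturbations appear in \cite{CFM,HFM,MROF}. These allow the gain to vary, which we do not. On the other hand, they need a derivative bound for the part of the perturbation that does not vanish with the sliding variable, and the mismatch $(b-1)k$ need not have one. Propositions~\ref{prop:fo} and~\ref{prop:fixed} belong to this line of work. They also draw on piecewise Lyapunov functions for the super-twisting algorithm \cite{SH} and on the superlinear decay used in fixed-time control \cite{Polyakov}.

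Reading parameters from an equivalent control is a classical idea \cite{Utkin,DFP}, and probes whose frequency diverges at a deadline are used in prescribed-time extremum seeking \cite{YK}. Recent finite- and fixed-time estimators are exact without disturbances and give error bounds with them \cite{SJS,Paul}, while \cite{GL} obtains asymptotic exactness under averaging conditions on the disturbance. The new element here is the bound \eqref{eq:key}. It gives the exact gain at a prescribed time for every load satisfying Assumption~\ref{ass:d}, and it keeps the rejection loop sliding with bounded gains.

Several limitations remain. The gain must be constant between start-ups, and $\ell$ must be known. The complete probe is an idealization, and for a truncated one Corollary~\ref{cor:finite} gives only an error bound. The gains \eqref{eq:gains} were chosen for a short proof and are conservative. Finally, we have not analyzed or simulated measurement noise, sampling, saturation or actuator dynamics, all of which will limit the usable $S$ and $1/\tau$.

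\section{Conclusion}
For a constant gain with a known lower bound and a load with known local Lipschitz bounds, exact recovery is possible for the whole class of admissible profiles and feedback maps. It holds from every initial state of the plant, from a prescribed time on and with a continuous input. Where the nominal law is not Lipschitz, the price is a short start-up phase that identifies the gain exactly. Quantifying the effect of noise on this phase, and treating several degrees of freedom, are left for future work.

\end{document}
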